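# When Can Arbitrary Nonlinear Regression Models Be Averaged Optimally? The Case of a Known Positive Error Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article asks when data-driven weights can match the best model average if no smoothness, identification or dimension condition is placed on the candidates. The errors are iid with finite variance and a known, almost everywhere positive density. For any fixed number of arbitrary candidates, at least two, we prove that the expected excess loss can be made to vanish uniformly over all regression functions if and only if the characteristic function of the errors has no simple real zero. Over regression functions with bounded mean square, it can always be made to vanish. For least-squares fits with bounded approximation errors, and under a further regularity condition on the density, an explicit criterion attains both positive results. It refits each model once, after shifting a vanishing fraction of the responses. When a simple zero exists, two least-squares models already defeat every estimator. We also show that knowing only the error variance is not enough.

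**KEYWORDS**: Asymptotic optimality; Characteristic function; Model averaging; Nonlinear least squares; Weight-choosing criterion

## 1. Introduction

The main justification for frequentist model averaging is asymptotic optimality: weights chosen from the data do as well as the best weights in hindsight. For linear regressions, this property is insensitive to the shape of the error distribution. The Mallows criterion of Hansen (2007) uses only the error variance, and its theory needs only moment conditions on the errors. See Peng, Li, and Yang (2025) and Cui and Yang (2026) for recent results on linear candidates.

Feng, Liu, Yao, and Zhao (2022) carried this program to nonlinear least squares. Their nonlinear information criterion (NIC) multiplies an estimate of the error variance by a curvature-adjusted parameter count. They proved its optimality for smooth, identified models whose parameters are estimated accurately. In that setting the candidates overfit very little, and the penalty is negligible next to the oracle loss. This leaves open the case in which a penalty is most needed, where flexible nonlinear models absorb a fixed share of the noise.

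We study that case without regularity conditions on the models. The errors are iid with finite variance and a known positive density. We say that they satisfy *Condition Z* if their characteristic function has no simple real zero. There are three main results.

First, we construct the *perturbation information criterion* (PIC), which keeps the form of NIC and replaces its penalty. Suppose the density is regular (Assumption 2) and the models have bounded approximation errors. Then the excess loss of PIC vanishes uniformly over least-squares fits on arbitrary closed sets. Their number may grow like $n^c$ for any $c<1/4$. This holds for regression functions with bounded mean square and, under Condition Z, for regression functions of any size (Theorem 2).

Second, Condition Z is necessary. If it fails, there are two least-squares models whose best average no estimator can match, even on regression functions of size $O(\sqrt n)$ (Theorem 3).

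Third, the positive results extend to arbitrary measurable candidates and to all positive densities, for a fixed number of candidates and by a nonconstructive argument (Theorem 4). Together with the second result, this gives an exact characterization (Corollary 1).

We now turn to related work. Oracle inequalities for combining estimators on the sample that produced them are well developed for affine estimators (Leung and Barron 2006; Bellec 2018; Peng 2026). Under normal errors, Bellec and Zhang (2021) treated Lipschitz estimators, and Barnhard (2026) treated regular families of shrinkage rules. Least squares on a nonconvex set is discontinuous. Hansen and Sokol (2014) showed that its divergence, which is the quantity in the NIC penalty, can then understate its degrees of freedom. We know of no earlier characterization of the error laws that permit optimal averaging.

Several ingredients have precedents:

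- Measuring overfitting by perturbing the responses goes back to Breiman (1992) and Ye (1998). See also Oliveira, Lei, and Tibshirani (2024).
- Corrupting only a few coordinates is used in self-supervised denoising (Krull, Buchholz, and Jug 2019).
- Stein identities for nonnormal additive errors appear in Averkamp and Houdré (2006) and Raphan and Simoncelli (2011).
- The multiplicity of the zeros of a characteristic function is known to affect deconvolution (Belomestny and Goldenshluger 2021).

An example shows how unlike the linear theory the answer is. Normal errors satisfy Condition Z. Add an independent uniform recording error, however small, and the characteristic function acquires simple zeros. Averaging that is optimal over all regression functions is then impossible. Add a second independent uniform error of the same width, and every zero becomes double. Such averaging is possible again.

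Section 2 gives the setup and the criterion. Section 3 establishes the properties of PIC. Section 4 contains the impossibility results and the characterization. Section 5 concludes, and the proofs are in the Appendix.

## 2. Averaging Arbitrary Nonlinear Models

### 2.1. The Setup

We observe $y_t=\mu(X_t)+\varepsilon_t$ for $t=1,\dots,n$ and condition on the regressors. In vector form,

$$y=\mu+\varepsilon\in\mathbb R^n .$$

Write $\langle u,v\rangle_n=n^{-1}\sum_t u_tv_t$, with norm $\|\cdot\|_n$. Let $\varphi(\omega)=Ee^{i\omega\varepsilon_1}$.

**Assumption 1.** The errors are iid and independent of the regressors, with mean zero and variance $\sigma^2<\infty$. They have a known density $p$ that is positive almost everywhere.

The next assumption is used for the explicit criterion and for growing numbers of models. It is not needed for the characterization.

**Assumption 2.** The density $p$ is everywhere positive and locally absolutely continuous. Moreover,

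$$I=\int\frac{\{p(x)+xp'(x)\}^2}{p(x)}\,dx<\infty,\qquad \int\frac{p(x-a)^2}{p(x)}\,dx<\infty\quad\text{for all }a\in\mathbb R .$$

**Condition Z.** For every real $\omega$, $\varphi(\omega)=0$ implies $\varphi'(\omega)=0$.

The mean ranges over $\{\mu:\|\mu\|_n\le B\}$, where $B\in(0,\infty]$ is fixed.

**Assumption 3.** Either $B<\infty$, or Condition Z holds.

The normal, Laplace, logistic and finite-variance Student laws satisfy Assumptions 1 and 2. So does a normal variable plus an independent, bounded, centered variable. Condition Z holds for every infinitely divisible law and every scale mixture of normals, because $\varphi$ then has no real zero. It fails for the equal mixture of $N(a,1)$ and $N(-a,1)$ with $a\ne0$, for which $\varphi(\omega)=e^{-\omega^2/2}\cos a\omega$.

### 2.2. The Averaging Estimator

A *model* is a nonempty closed set $\mathcal F_s\subset\mathbb R^n$, $s=1,\dots,S$. For a parametric specification $f_s(X,\theta)$, it is the closure of the set of vectors $(f_s(X_t,\theta))_{t\le n}$. Its *least-squares fit* $\hat\mu_s=\hat\mu_s(y)$ is a point of $\mathcal F_s$ nearest to $y$. All ties in this article are broken measurably. In Section 4 we also allow $\hat\mu_s$ to be any measurable function of $y$.

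For $W=(w_1,\dots,w_S)$ in the unit simplex $\mathscr H_S$, define

$$\hat\mu(W)=\sum_{s=1}^S w_s\hat\mu_s,\qquad L_n(W)=\|\hat\mu(W)-\mu\|_n^2,\qquad R_n(W)=EL_n(W).$$

The *excess loss* of a data-driven weight vector $\widehat W$ is

$$\mathcal E_n(\widehat W)=L_n(\widehat W)-\inf_{W\in\mathscr H_S}L_n(W).$$

Suppose $E\mathcal E_n(\widehat W)\to0$ and the infimum stays bounded away from zero in probability. Then $L_n(\widehat W)/\inf_WL_n(W)\to_p1$, which is the usual form of asymptotic optimality.

Expanding the square gives

$$L_n(W)=\|y-\hat\mu(W)\|_n^2+2\sum_{s=1}^S w_s\pi_s^*+\|\varepsilon\|_n^2,\qquad \pi_s^*=\langle\varepsilon,\hat\mu_s-y\rangle_n. \tag{1}$$

Thus $\pi_s^*$ is the ideal penalty. If $\widehat W$ minimizes $\|y-\hat\mu(W)\|_n^2+2\sum_sw_s\pi_s$ for some other penalties $\pi_s$, then

$$\mathcal E_n(\widehat W)\le4\max_s|\pi_s-\pi_s^*|. \tag{2}$$

### 2.3. Weight-Choosing Criterion

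Choose real shifts $a_1,\dots,a_m$ and real coefficients $c_1,\dots,c_m$, not all zero, so that

$$k(x)=\sum_{j=1}^m c_j\,p(x-a_j)$$

approximates $xp(x)$. Put $\Gamma=\sum_j|c_j|$ and $A=\max_j|a_j|$. Also choose a probability $\alpha\in(0,1/2]$, a cutoff $Q\in(0,\infty]$ and a clipping level $M\ge1$.

Independently over $t$, and independently of the data, draw

$$(\eta_t,z_t)=\begin{cases}(0,0)&\text{with probability }1-\alpha,\\ \big(a_j,\ \Gamma\operatorname{sign}(c_j)/\alpha\big)&\text{with probability }\alpha|c_j|/\Gamma,\quad j=1,\dots,m.\end{cases}$$

Set $\tilde y=y+\eta$, $\tilde\varepsilon=\varepsilon+\eta$ and $\zeta_t=z_t1\{|\tilde y_t|\le Q\}$.

Refit each model on $\tilde y$, and write $\hat\mu_s(\tilde y)-\tilde y=\tilde r_s\tilde v_s$ with $\tilde r_s\ge0$ and $\|\tilde v_s\|_n=1$. When $\tilde r_s=0$, take $\tilde v_s=(1,\dots,1)$. Let $[v]_M$ denote $v$ with each coordinate clipped to $[-M,M]$. The criterion is

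$$\mathrm{PIC}(W)=\|y-\hat\mu(W)\|_n^2+2\sum_{s=1}^S w_s\pi_s,\qquad \pi_s=\tilde r_s\,\langle\zeta,[\tilde v_s]_M\rangle_n. \tag{3}$$

The fits being averaged are the original ones, since the perturbed data enter only the penalty. Minimizing (3) over $\mathscr H_S$ is a quadratic program.

**Remark 1.** Approximating $xp(x)$ by $k$ in $L^1$ amounts to an approximate Stein identity, $E\varepsilon_1f(\varepsilon_1)\approx\sum_jc_jEf(\varepsilon_1+a_j)$, that holds uniformly over all $|f|\le1$. For normal errors one may take $k(x)=\sigma^2\{p(x-a)-p(x+a)\}/(2a)$ with $a$ small.

## 3. Properties of PIC

We first show that the observable vector $\zeta$ can stand in for the errors $\tilde\varepsilon$ along directions chosen from $\tilde y$. Define

$$\delta(\mu)=\frac1n\sum_{t=1}^n\int\big|k(x)1\{|\mu_t+x|\le Q\}-xp(x)\big|\,dx,$$

$$\Delta_0=M\sup_n\sup_{\|\mu\|_n\le B}\delta(\mu)+M^{-1/2}+\big(E\varepsilon_1^21\{\varepsilon_1^2>M\}\big)^{1/2},$$

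$$\Delta_n=\Delta_0+M\alpha(2\sigma+A)+A\sqrt\alpha+M\Gamma\sqrt{\frac{8\log(2S)}{n\alpha}}.$$

**Theorem 1.** Let Assumption 1 hold and $\|\mu\|_n\le B$. For any measurable maps $v_1,\dots,v_S$ from $\mathbb R^n$ to $\{v:\|v\|_n=1\}$,

$$E\max_{s\le S}\big|\langle\zeta,[v_s(\tilde y)]_M\rangle_n-\langle\tilde\varepsilon,v_s(\tilde y)\rangle_n\big|\le\Delta_n .$$

The bound contains no measure of model complexity. The reason is that the fitting procedure is not told which responses were shifted. The next result shows that the bias term can be made small. It is the only step in the positive results that uses Condition Z.

**Proposition 1.** Under Assumptions 1 and 3, $(k,Q,M)$ can be chosen to make $\Delta_0$ arbitrarily small.

Theorem 1 estimates the ideal penalty of the *refitted* model. The refit may be far from the original fit, because least squares on a nonconvex set can jump. We show that the two fits nevertheless have almost the same loss, with high probability. This yields the optimality of PIC.

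**Theorem 2.** Let Assumptions 1–3 hold, fix $D<\infty$, and let $S=S_n$ satisfy $S^2\log(2S)=o(\sqrt n)$. There are tuning sequences $(k,Q,M,\alpha)$, depending only on $p$, $B$, $D$ and $(S_n)$, such that the minimizer $\widehat W$ of PIC for the least-squares fits satisfies

$$\max_s|\pi_s-\pi_s^*|\to_p0\qquad\text{and}\qquad E\,\mathcal E_n(\widehat W)\to0 .$$

Both limits are uniform over all closed sets $\mathcal F_1,\dots,\mathcal F_S$ and all $\mu$ such that $\|\mu\|_n\le B$ and $\max_s\inf_{f\in\mathcal F_s}\|f-\mu\|_n\le D$.

**Remark 2.** The models may be unidentified, nondifferentiable, disconnected, or have more parameters than observations. Theorem 2 does not contain the results of Feng et al. (2022). Theirs give a rate and do not need the error law, while ours needs no regularity of the models. Proposition 2 below shows that some knowledge of the error law beyond its variance is then unavoidable.

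**Remark 3.** For fixed tuning constants, the bias bound is stable under small errors in $p$. If the shifts and coefficients are designed for a density $p_0$, then $\delta(\mu)$ exceeds its value under $p_0$ by at most $\int(\Gamma+|x|)\,|p(x)-p_0(x)|\,dx$.

## 4. When Optimal Averaging Is Possible

### 4.1. Necessity of Condition Z

The following lower bound applies to every estimator of $\mu$. The estimator may be randomized, may use the error law, and need not be a model average.

**Theorem 3.** Let the errors be iid with mean zero and finite variance. Suppose $\varphi(\omega)=0$ and $\gamma=|\varphi'(\omega)|>0$ for some $\omega>0$, and put $T=2\pi/\omega$. There are $x_0\in\mathbb R$ and $C<\infty$, depending only on the error law, with the following property. Consider the least-squares fits of

$$\mathcal F_1=\mathbb R^n,\qquad \mathcal F_2=(x_0+T\mathbb Z)^n .$$

For every $n$ and every estimator $\check\mu$, there is a $\mu$ with $\max_t|\mu_t|\le C\sqrt n$ such that

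$$E\|\check\mu-\mu\|_n^2\ \ge\ \inf_{W\in\mathscr H_2}R_n(W)+\frac14\min\Big\{\frac{3\gamma^2}{\pi^2},\frac\gamma\omega\Big\}. \tag{4}$$

The proof explains why only simple zeros matter. When $\varphi(\omega)=0$, the noise erases a ripple of frequency $\omega$ in the distribution of the means. When $\varphi'(\omega)\neq0$, that ripple still changes the best weight.

**Remark 4.** Both models are within $D=T/2$ of every $\mu$, so they belong to the class in Theorem 2. Hence, under Assumptions 1 and 2 with $B=\infty$, PIC is uniformly optimal for every $D$ whenever any method is.

The ratio form of optimality fails as well. Here $L_n(W)\le2\|\varepsilon\|_n^2+T^2/2$, which is uniformly integrable. By (4), for any weight rule there is a sequence of means along which $\mathcal E_n(\widehat W)\not\to_p0$. Since $\inf_WL_n(W)\le\|\varepsilon\|_n^2$, the loss ratio does not tend to one in probability. The cause is not a vanishing oracle loss. Indeed $\inf_WL_n(W)\ge n^{-1}\sum_t(|\varepsilon_t|-T/2)_+^2$, which has a positive limit under Assumption 1.

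### 4.2. Arbitrary Candidate Estimators

Define the minimax excess loss

$$\mathcal R_n(S,B)=\sup_{\hat\mu_1,\dots,\hat\mu_S}\ \inf_{\widehat W}\ \sup_{\|\mu\|_n\le B}E\,\mathcal E_n(\widehat W).$$

The outer supremum is over all measurable maps $\hat\mu_s:\mathbb R^n\to\mathbb R^n$. The infimum is over measurable maps $\widehat W:\mathbb R^n\to\mathscr H_S$.

**Theorem 4.** Let Assumptions 1 and 3 hold.

1. For every fixed $S$, $\mathcal R_n(S,B)\to0$.
2. Suppose also that Assumption 2 holds and $\log S=o(\sqrt n)$. Let $\bar r=\max_s\|y-\hat\mu_s\|_n$, and read $0/0$ as $0$. For any measurable candidates there are weights with $E\{\mathcal E_n(\widehat W)/\bar r\}\to0$, uniformly over the candidates and over $\|\mu\|_n\le B$.

These weights also minimize the residual mean square plus a penalty that is linear in $W$. The penalty now comes from a minimax theorem, and we do not give an algorithm for it.

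Since $E\inf_WL_n(W)\le\inf_WR_n(W)$, and candidates may be repeated, Theorems 3 and 4 give the characterization.

**Corollary 1.** Let Assumption 1 hold and fix $S\ge2$. Then $\mathcal R_n(S,B)\to0$ for every finite $B$, and

$$\mathcal R_n(S,\infty)\to0\quad\Longleftrightarrow\quad\varphi\text{ has no simple real zero.}$$

### 4.3. The Role of Assumption 1

The next result shows that a criterion using only the error variance, as NIC does, cannot have the property in Theorem 2 for all regular error laws. For example, no method has it for both normal and Laplace errors of the same variance.

**Proposition 2.** Let $p_1\ne p_2$ be densities with mean zero, common variance $\sigma^2$, and characteristic functions without real zeros. There are $x_0\in\mathbb R$ and $c>0$ such that the following holds for the least-squares fits of $\{0\}$, $\mathbb R^n$ and $[x_0,\infty)^n$. For all large $n$ and every estimator $\check\mu$, there are an error density in $\{p_1,p_2\}$ and a mean with $\|\mu\|_n\le2\sigma$ for which

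$$E\|\check\mu-\mu\|_n^2\ge\inf_WR_n(W)+c .$$

Nor can the requirement of a positive density simply be deleted from Corollary 1.

**Proposition 3.** If $\varepsilon_1+4/3$ is uniform on $\{0,1,3\}$, then $\varphi$ has no real zero, but $\liminf_n\mathcal R_n(2,\infty)\ge\sigma^2/(2e)$.

## 5. Concluding Remarks

With a known positive error density of finite variance, a vanishing excess loss requires no regularity of a fixed number of candidates. It can always be achieved for regression functions with bounded mean square. For unrestricted regression functions, the only obstruction is a simple real zero of the characteristic function.

Three questions remain open. We have not determined the best rate at which the excess loss vanishes. When a simple zero exists, we have not located the signal size at which optimality is lost; our results cover bounded signals and signals of order $\sqrt n$. Finally, Proposition 3 shows that errors with bounded support can meet a second obstruction, and we have no characterization for them.

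## Appendix: Proofs

We use three standard facts. TV denotes the largest difference in the probability of an event.

**(F1)** For densities $f$ and $g$, $\mathrm{TV}(f^{\otimes n},g^{\otimes n})\le\sqrt n\,\|\sqrt f-\sqrt g\|_2$ (Tsybakov 2009, sec. 2.4).

**(F2)** If $\zeta_1,\dots,\zeta_n$ are independent and square integrable, and $u_1,\dots,u_S\in[-M,M]^n$ are fixed, then

$$E\max_s\Big|\sum_t(\zeta_t-E\zeta_t)u_{s,t}\Big|\le M\sqrt{8\log(2S)}\;E\Big(\sum_t\zeta_t^2\Big)^{1/2}.$$

This is symmetrization followed by the sub-Gaussian maximal inequality (Boucheron, Lugosi, and Massart 2013).

**(F3)** Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. Suppose a real function on $\mathcal X\times\mathcal Y$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal X}\sup_{\mathcal Y}=\sup_{\mathcal Y}\min_{\mathcal X}$ (Fan 1953).

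Throughout, $q(x)=\Gamma^{-1}\sum_j|c_j|p(x-a_j)$, so that $\tilde\varepsilon_t$ has density $\tilde p=(1-\alpha)p+\alpha q$. We also use that $\|\varepsilon\|_n^2\to\sigma^2$ in $L^1$.

### A.1. Proof of Theorem 1

Given $\tilde y$, the pairs $(\eta_t,z_t)$ are independent. The $j$th shift was used at $t$ with conditional probability $\alpha|c_j|p(\tilde\varepsilon_t-a_j)/\{\Gamma\tilde p(\tilde\varepsilon_t)\}$. Therefore

$$h_t:=E(\zeta_t\mid\tilde y)=\frac{k(\tilde\varepsilon_t)}{\tilde p(\tilde\varepsilon_t)}1\{|\tilde y_t|\le Q\}.$$

Writing $v_s=v_s(\tilde y)$, decompose the error as

$$\langle\zeta-h,[v_s]_M\rangle_n+\langle h-\tilde\varepsilon,[v_s]_M\rangle_n+\langle\tilde\varepsilon,[v_s]_M-v_s\rangle_n .$$

For the first term, apply (F2) conditionally on $\tilde y$ and use $E\sum_t\zeta_t^2\le n\Gamma^2/\alpha$. The expected maximum of its absolute value is at most $M\Gamma\{8\log(2S)/(n\alpha)\}^{1/2}$.

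The second term is at most $Mn^{-1}\sum_t|h_t-\tilde\varepsilon_t|$ in absolute value, for every $s$. We have

$$E|h_t-\tilde\varepsilon_t|=\int\big|k(x)1\{|\mu_t+x|\le Q\}-x\tilde p(x)\big|\,dx$$

and $\int|x|\,|\tilde p-p|\le\alpha(2\sigma+A)$. So this term contributes at most $M\delta(\mu)+M\alpha(2\sigma+A)$.

For the third term, note that $|x-[x]_M|\le\min(|x|,x^2/M)$. Split

$$\tilde\varepsilon_t=\varepsilon_t1\{\varepsilon_t^2\le M\}+\varepsilon_t1\{\varepsilon_t^2>M\}+\eta_t .$$

The first part contributes at most $M^{-1/2}$. By Cauchy–Schwarz, the other two contribute at most their $\|\cdot\|_n$ norms. The expectations of these norms are at most $(E\varepsilon_1^21\{\varepsilon_1^2>M\})^{1/2}$ and $A\sqrt\alpha$. ∎

### A.2. Proof of Proposition 1

Choose $M$ first. It then suffices to make $\sup\delta(\mu)$ arbitrarily small. Let $g(x)=xp(x)$, whose Fourier transform is $\hat g=-i\varphi'$.

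*Case 1: Condition Z holds.* Take $Q=\infty$, so that $\delta(\mu)=\|k-g\|_1$. If $\varphi$ has no zeros, the claim follows from the theorem of Wiener (1932). The general case is a form of the Beurling–Pollard theorem (Pollard 1953), and we give a direct proof.

By Plancherel's theorem and Cauchy–Schwarz, a compactly supported Lipschitz function $H$ is the Fourier transform of a function $h$ with

$$\|h\|_1\le\sqrt\pi\,\|(1+x^2)^{1/2}h\|_2\le\|H\|_2+\|H'\|_2. \tag{5}$$

Convolve $g$ with a Fejér kernel to obtain $g_1$ with $\|g_1-g\|_1$ as small as desired. Then $G=\hat g_1$ has compact support. It is Lipschitz because $|\varphi''|\le\sigma^2$. By Condition Z, it vanishes wherever $\varphi$ does.

Let $G_\lambda$ result from applying $x\mapsto\operatorname{sign}(x)(|x|-\lambda)_+$ to the real and imaginary parts of $G$. Almost everywhere, the derivative of $\operatorname{Re}(G-G_\lambda)$ equals $(\operatorname{Re}G)'1\{0<|\operatorname{Re}G|\le\lambda\}$, and similarly for the imaginary part. By dominated convergence,

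$$\|G-G_\lambda\|_2+\|G'-G_\lambda'\|_2\to0\qquad\text{as }\lambda\downarrow0 .$$

The support of $G_\lambda$ lies in the compact set $\{|G|\ge\lambda\}$, on which $\varphi\neq0$. Hence $G_\lambda/\varphi$, extended by zero, is compactly supported and Lipschitz. It is therefore the transform of some $h_\lambda\in L^1$.

Now $h_\lambda*p$ has transform $G_\lambda$, so (5) gives $\|h_\lambda*p-g_1\|_1\to0$. We may replace $h_\lambda$ by its real part. Since translation is continuous in $L^1$, $h_\lambda*p$ is an $L^1$ limit of finite linear combinations of translates of $p$.

*Case 2: $B<\infty$.* Let $\|f\|_*=\int|f(x)|(1+x^2)^{-1}dx$. We claim that $g$ lies in the $\|\cdot\|_*$-closed span of the translates of $p$. By the Hahn–Banach theorem, it suffices to show that $\int\psi g=0$ whenever $(1+x^2)\psi(x)$ is bounded and $\int\psi(x)p(x-a)\,dx=0$ for all $a$.

Such a $\psi$ is integrable, and $\hat\psi(\omega)\varphi(-\omega)=0$ for all $\omega$. On the open set $\{\hat\psi\ne0\}$, the function $\varphi(-\omega)$ vanishes identically, and hence so does its derivative. Thus $\hat\psi(\omega)\hat g(-\omega)=0$ for all $\omega$. This is the transform of the continuous integrable function $a\mapsto\int\psi(x)g(x-a)\,dx$, which must therefore vanish. Taking $a=0$ proves the claim.

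Now split the integral defining $\delta(\mu)$ at $|\mu_t+x|=Q$. For $\|\mu\|_n\le B$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\delta(\mu)\le\{1+(Q+B)^2\}\,\|k-g\|_*+\sigma(B^2+\sigma^2)^{1/2}/Q .$$

Choose $Q$ large, and then choose $k$. ∎

### A.3. Proof of Theorem 2

Fix $(k,Q,M)$ for now. Put

$$\alpha=\frac{\sqrt{\log(2S)}}{S\,n^{3/4}},\qquad u=\alpha^{1/2}n^{-1/4},$$

and take $n$ large enough that $\alpha,u\le1/2$. Both $S^2\alpha\sqrt n$ and $\log(2S)/(n\alpha)$ equal $S\sqrt{\log(2S)}\,n^{-1/4}$, which tends to zero. In particular $\Delta_n\to\Delta_0$.

Let $\mathcal G=\{\|\varepsilon\|_n\le2\sigma,\ \|\eta\|_n\le\sigma\}$, so that $P(\mathcal G)\to1$. Let $K=(D+8\sigma)^2$. Constants $C$ below depend only on $p$, $k$ and $D$.

Fix a model and drop the index $s$. Write $f=\hat\mu(y)$, $\tilde f=\hat\mu(\tilde y)$ and $\ell(g)=\|g-\mu\|_n^2$. Also write $f-y=rv$, where $r\ge0$ and $v$ is a function of $y$ with $\|v\|_n=1$. On $\mathcal G$ we have $r,\tilde r\le D+3\sigma\le\sqrt K$.

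*Step 1: the refit nearly minimizes the original sum of squares.* The inequality $\|\tilde y-\tilde f\|_n\le\|\tilde y-f\|_n$ gives

$$\|y-\tilde f\|_n^2-\|y-f\|_n^2\le\beta:=2|\langle\eta,\tilde f-f\rangle_n|,\qquad \tilde f-f=\tilde r\tilde v-rv+\eta .$$

Since $\eta$ is independent of $y$, we have $E|\langle\eta,v\rangle_n|\le A\alpha$. Also $E\|\eta\|_n^2\le A^2\alpha$. Finally, $E(|\eta_t|\mid\tilde y)\le A\alpha\,q(\tilde\varepsilon_t)/\tilde p(\tilde\varepsilon_t)$, so Cauchy–Schwarz gives

$$E|\langle\eta,\tilde v\rangle_n|\le A\alpha\Big(\int q^2/\tilde p\Big)^{1/2}\le A\alpha\Big(2\int q^2/p\Big)^{1/2}.$$

The last integral is finite by Assumption 2. Hence $E\beta1_{\mathcal G}\le C\alpha$.

*Step 2: near-minimizers have nearly equal losses.* For $\tau>0$, let $f_\tau=\hat\mu(\mu+\tau\varepsilon)$. It minimizes $\ell(g)/\tau-2\langle\varepsilon,g\rangle_n$ over the model. Together with Step 1, this gives

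$$\ell(f_\tau)/\tau-2\langle\varepsilon,f_\tau\rangle_n\le\ell(\tilde f)/\tau-2\langle\varepsilon,\tilde f\rangle_n,$$

$$\ell(\tilde f)-2\langle\varepsilon,\tilde f\rangle_n\le\ell(f_\tau)-2\langle\varepsilon,f_\tau\rangle_n+\beta .$$

Adding the two yields $(1-1/\tau)\{\ell(\tilde f)-\ell(f_\tau)\}\le\beta$. The same holds with $f$ in place of $\tilde f$ and $0$ in place of $\beta$.

Take $\tau_\pm=1/(1\mp u)$ and write $\ell_\pm=\ell(f_{\tau_\pm})$. Then

$$\ell_-\le\ell(f)\le\ell_+,\qquad \ell_--\beta/u\le\ell(\tilde f)\le\ell_++\beta/u .$$

It follows that

$$|\ell(\tilde f)-\ell(f)|\le\ell_+-\ell_-+\beta/u. \tag{6}$$

*Step 3: a small dilation of the errors is hard to detect.* This device is in the spirit of Chatterjee (2019). The derivative of $\tau^{-1/2}\sqrt{p(x/\tau)}$ with respect to $\log\tau$ has $L^2$ norm $\sqrt I/2$. Since $\log(\tau_+/\tau_-)\le4u$, (F1) shows that the laws of $\tau_+\varepsilon$ and $\tau_-\varepsilon$ are within $2u\sqrt{nI}$ in TV.

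The variables $\ell_\pm$ are the same function evaluated at $\tau_\pm\varepsilon$, and $\ell_-\le\ell_+$ always. On $\mathcal G$, $\ell_\pm\le(D+2\tau_\pm\|\varepsilon\|_n)^2\le K$. Therefore

$$E(\ell_+-\ell_-)1_{\mathcal G}\le E\min(\ell_+,K)-E\min(\ell_-,K)\le2Ku\sqrt{nI}.$$

By (6) and Step 1,

$$E|\ell(\tilde f)-\ell(f)|1_{\mathcal G}\le C(u\sqrt n+\alpha/u)=2C\alpha^{1/2}n^{1/4}.$$

*Step 4: conclusion.* Let $\tilde\pi^*=\langle\tilde\varepsilon,\tilde f-\tilde y\rangle_n$. Then

$$2\pi^*=\ell(f)-r^2-\|\varepsilon\|_n^2,\qquad 2\tilde\pi^*=\ell(\tilde f)-\tilde r^2-\|\tilde\varepsilon\|_n^2 .$$

Distance to a set is 1-Lipschitz, so $|r-\tilde r|\le\|\eta\|_n$. On $\mathcal G$ it follows that

$$2|\tilde\pi^*-\pi^*|\le|\ell(\tilde f)-\ell(f)|+4\sqrt K\,\|\eta\|_n .$$

Restore the index $s$. Apply Theorem 1 to $\pi_s-\tilde\pi_s^*$, and sum the bound of Step 3 over the models:

$$E\max_s|\pi_s-\pi_s^*|1_{\mathcal G}\le\sqrt K\Delta_n+CS\alpha^{1/2}n^{1/4}+2A\sqrt{K\alpha}\ \longrightarrow\ \sqrt K\Delta_0 .$$

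This bound and $P(\mathcal G^c)$ depend neither on the models nor on $\mu$. By Proposition 1, there are triples $(k,Q,M)$ along which $\Delta_0\to0$. Moving along them slowly enough makes both the bound and $P(\mathcal G^c)$ tend to zero. This proves the first claim.

For the second claim, use (2) on $\mathcal G$. On $\mathcal G^c$, use $\mathcal E_n(\widehat W)\le(D+2\|\varepsilon\|_n)^2$, which is uniformly integrable. ∎

### A.4. Proof of Theorem 3

Let $b$ be the smallest multiple of $T$ with $b\ge C_0\sqrt n$, where $C_0$ is chosen below. Take the cosine-squared density used by Bickel (1981),

$$\chi(x)=b^{-1}\cos^2\{\pi x/(2b)\}\,1\{|x|\le b\}.$$

Then $\|\chi'\|_1=2/b$ and $\|(\sqrt\chi)'\|_2^2=\pi^2/(4b^2)$. Since $\chi(x)+\chi(x-b)=1/b$ on $[0,b]$, a draw from $\chi$ is uniform modulo $T$.

Let $J$ be a fair random sign. Given $J$, draw the $\mu_t$ independently from the density $\chi(x)(1+J\cos\omega x)$. Let $m_\pm$ be the density of $y_t$ given $J=\pm1$.

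*Step 1: the data say little about $J$.* For fixed $x$, put $U_i=\sqrt{\chi(x-\varepsilon_i)}$, $i=1,2$. Because $\varphi(\omega)=0$, we have $E\cos\omega(x-\varepsilon_1)=0$. Thus

$$m_+(x)-m_-(x)=2E\{(U_1^2-U_2^2)\cos\omega(x-\varepsilon_1)\},\qquad m_+(x)+m_-(x)=2EU_1^2 .$$

By Cauchy–Schwarz, $(m_+-m_-)^2\le16\,E(U_1-U_2)^2\,EU_1^2$. Hence

$$\|\sqrt{m_+}-\sqrt{m_-}\|_2^2\le\int\frac{(m_+-m_-)^2}{m_++m_-}\le8E(\varepsilon_1-\varepsilon_2)^2\,\|(\sqrt\chi)'\|_2^2=\frac{4\pi^2\sigma^2}{b^2}.$$

Let $y_{-t}$ omit the $t$th response, and put $\bar J=E(J\mid y_{-t})$. Then $E|\bar J|$ is the TV distance between the two laws of $y_{-t}$. By (F1), $E|\bar J|\le2\pi\sigma/C_0$.

*Step 2: no estimator does much better than $y$.* Given $y_{-t}$, the mean $\mu_t$ has density $\chi(x)(1+\bar J\cos\omega x)$ and is independent of $\varepsilon_t$. Let $\bar\varepsilon_t=E(\varepsilon_t\mid y)$. Using $E\varepsilon_1=0$,

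$$E|\bar\varepsilon_t|\le\int\big|E[\varepsilon_1\{\chi(x-\varepsilon_1)-\chi(x)\}]\big|\,dx+\sigma E|\bar J|\le\frac{(2+2\pi)\sigma^2}{C_0}.$$

For every $\lambda>0$,

$$E\bar\varepsilon_t^2=E\varepsilon_t\bar\varepsilon_t\le\lambda E|\bar\varepsilon_t|+\sigma\big(E\varepsilon_1^21\{|\varepsilon_1|>\lambda\}\big)^{1/2}.$$

Put $\kappa=\min\{3\gamma^2/\pi^2,\gamma/\omega\}$. Choose $\lambda$, and then $C_0$, so that $E\bar\varepsilon_t^2<\kappa/4$. Every estimator then has Bayes risk at least $\sigma^2-E\bar\varepsilon_1^2>\sigma^2-\kappa/4$.

*Step 3: the best average does better.* The function $E\{\varepsilon_1\cos\omega(x-\varepsilon_1)\}$ is a sinusoid in $x$ with amplitude $\gamma$. Choose $x_0$ so that it equals $\gamma\sin\omega(x-x_0)$.

Let $\varrho$ be the $T$-periodic function equal to $x-x_0$ on $[x_0-T/2,x_0+T/2)$. Apart from ties, which have probability zero under the prior, weight $w$ on $\mathcal F_2$ gives the fitted values $y_t-w\varrho(y_t)$.

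Given $J=1$, the mean $\mu_t$ has density $(1+\cos\omega x)/T$ modulo $T$, and $y_t$ is uniform modulo $T$. Therefore

$$E\{\varepsilon_t\varrho(y_t)\mid J=1\}=\frac\gamma T\int_{-T/2}^{T/2}x\sin\omega x\,dx=\frac\gamma\omega,\qquad E\{\varrho(y_t)^2\mid J=1\}=\frac{\pi^2}{3\omega^2}.$$

The average risk of weight $w$, given $J=1$, is thus $\sigma^2-2w\gamma/\omega+w^2\pi^2/(3\omega^2)$. At $w=\min\{1,3\gamma\omega/\pi^2\}$ it is at most $\sigma^2-\kappa$. Given $J=-1$, the weight $w=0$ has risk $\sigma^2$.

The prior mean of $\inf_WR_n(W)$ is therefore at most $\sigma^2-\kappa/2$. With Step 2, this gives (4) for some $\mu\in[-b,b]^n$. Finally, $b\le(C_0+T)\sqrt n$. ∎

### A.5. Proof of Theorem 4

The following lemma transfers Theorem 1 from $\tilde y$ to $y$. It is related to the principle that a little side information decorrelates a posterior distribution (Montanari 2008). Here no side information is supplied.

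**Lemma 1.** Let Assumption 1 hold, fix any tuning constants, and let $v_1,\dots,v_S$ be as in Theorem 1. There are measurable functions $T_s:\mathbb R^n\to[-2\sigma,2\sigma]$ such that

$$\sup_{\|\mu\|_n\le B}E\max_s\{T_s(y)-\langle\varepsilon,v_s(y)\rangle_n\}^2\le\rho_n,$$

where

$$\rho_n=16\sigma\Delta_n+16\sigma^2\,\mathrm{TV}(p^{\otimes n},\tilde p^{\otimes n})+16E\|\tilde\varepsilon\|_n^21\{\|\tilde\varepsilon\|_n>2\sigma\}+E(\|\varepsilon\|_n-2\sigma)_+^2 .$$

*Proof.* The measurable maps $T:\mathbb R^n\to[-2\sigma,2\sigma]^S$ form a weakly compact convex subset of $L^2$ of the standard normal measure. For each $\mu$, the expectation in the lemma is finite and convex in $T$. It is strongly lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. By (F3), it suffices to achieve average value at most $\rho_n$ under each finitely supported prior on $\{\|\mu\|_n\le B\}$.

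Fix such a prior. Let $e(y)=E(\varepsilon\mid y)$, and let $e^\circ(y)$ be its projection on the ball $\|\cdot\|_n\le2\sigma$. Take $T_s(y)=\langle e^\circ(y),v_s(y)\rangle_n$. Define

$$d(\mu,y)=y-\mu-e^\circ(y),\qquad d_s(\mu,y)=\langle d(\mu,y),v_s(y)\rangle_n,\qquad F=\|d\|_n^2-\max_sd_s^2\ge0 .$$

We must bound

$$E\max_sd_s(\mu,y)^2=E\|d(\mu,y)\|_n^2-EF(\mu,y).$$

Let $R_*=E\|\varepsilon-e(y)\|_n^2$, the Bayes risk for estimating $\mu$. By orthogonality and Jensen's inequality,

$$E\|d(\mu,y)\|_n^2=R_*+E(\|e(y)\|_n-2\sigma)_+^2\le R_*+E(\|\varepsilon\|_n-2\sigma)_+^2. \tag{7}$$

We now bound $R_*$ by the risk of a randomized estimator. Let $U$ be the maximum inside the expectation in Theorem 1, so that $EU\le\Delta_n$. Let $\hat\theta_s$ be $\langle\zeta,[v_s(\tilde y)]_M\rangle_n$ clipped to $[-2\sigma,2\sigma]$, and put $\hat d_s=\hat\theta_s-T_s(\tilde y)$. Let $\hat s$ maximize $|\hat d_s|$, and define

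$$\check\mu=\tilde y-e^\circ(\tilde y)-\hat d_{\hat s}\,v_{\hat s}(\tilde y).$$

In this paragraph, evaluate $d$ and $d_s$ at $(\mu,\tilde y)$. On $\{\|\tilde\varepsilon\|_n\le2\sigma\}$ we have $|\hat d_s-d_s|\le U$, $|\hat d_s|\le4\sigma$ and $|d_s|\le\|d\|_n\le4\sigma$. Hence, on this event,

$$\|\check\mu-\mu\|_n^2=\|d\|_n^2-\hat d_{\hat s}^2+2\hat d_{\hat s}(\hat d_{\hat s}-d_{\hat s})\le F(\mu,\tilde y)+16\sigma U .$$

Off this event, $\|\check\mu-\mu\|_n\le\|\tilde\varepsilon\|_n+6\sigma\le4\|\tilde\varepsilon\|_n$.

The function $F(\mu,x)1\{\|x-\mu\|_n\le2\sigma\}$ takes values in $[0,16\sigma^2]$. Replacing $x=\tilde y$ by $x=y$ therefore changes its mean by at most $16\sigma^2\,\mathrm{TV}(p^{\otimes n},\tilde p^{\otimes n})$. Since $\check\mu$ depends only on $y$ and on independent randomization, its Bayes risk is at least $R_*$. Thus

$$R_*\le EF(\mu,y)+16\sigma\Delta_n+16\sigma^2\,\mathrm{TV}(p^{\otimes n},\tilde p^{\otimes n})+16E\|\tilde\varepsilon\|_n^21\{\|\tilde\varepsilon\|_n>2\sigma\}.$$

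Combining this with (7) proves the lemma. ∎

*Making $\rho_n$ small.* Fix $(k,Q,M)$ and let $\alpha\to0$. Then $\|\varepsilon\|_n$ and $\|\tilde\varepsilon\|_n$ tend to $\sigma$ in $L^2$, so the last two terms of $\rho_n$ vanish. By (F1),

$$\mathrm{TV}(p^{\otimes n},\tilde p^{\otimes n})^2\le n\alpha\int\min\{\alpha(q-p)^2/p,\ |q-p|\}. \tag{8}$$

For part 1, take $\alpha=\lambda/n$ with $\lambda$ fixed. Because $p>0$ almost everywhere, the right side of (8) tends to zero by dominated convergence. Hence

$$\limsup_n\rho_n\le16\sigma\big\{\Delta_0+M\Gamma\sqrt{8\log(2S)/\lambda}\big\}.$$

For part 2, take $\alpha=n^{-3/4}\sqrt{\log(2S)}$. The right side of (8) is at most $n\alpha^2\int q^2/p$, which tends to zero. Also $\Delta_n\to\Delta_0$. Hence $\limsup_n\rho_n\le16\sigma\Delta_0$.

In both cases, Proposition 1 and a diagonal argument give tuning sequences with $\rho_n\to0$. They do not depend on the candidates.

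*Part 1.* Let $n\ge S$. By Gram–Schmidt, choose measurable $\langle\cdot,\cdot\rangle_n$-orthonormal vectors $v_1(y),\dots,v_S(y)$ whose span contains every $\hat\mu_s-y$. Let $\Pi$ project on that span, and put $\hat e=\sum_sT_s(y)v_s(y)$. Let $\widehat W$ minimize $\|y-\hat e-\hat\mu(W)\|_n^2$.

Then $\hat\mu(\widehat W)$ is the projection of $y-\hat e$ on the convex hull of the fits. For any $W$, write $x=\hat\mu(\widehat W)-\hat\mu(W)$, which lies in the span. The projection inequality gives

$$L_n(\widehat W)-L_n(W)\le2\langle x,\varepsilon-\hat e\rangle_n-\|x\|_n^2\le\|\Pi\varepsilon-\hat e\|_n^2 .$$

By Lemma 1, $\mathcal R_n(S,B)\le S\rho_n\to0$.

*Part 2.* Write $\hat\mu_s-y=r_sv_s(y)$ with $r_s\ge0$ and $\|v_s\|_n=1$. Use the penalties $\pi_s=r_sT_s(y)$. By (2) and Lemma 1, $E\{\mathcal E_n(\widehat W)/\bar r\}\le4\sqrt{\rho_n}\to0$. ∎

### A.6. Proof of Proposition 2

Draw independent vectors $U\sim p_1^{\otimes n}$ and $V\sim p_2^{\otimes n}$, and set $y=U+V$. A fair coin decides which vector is the mean and which is the error.

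Given $U$ and $V$, the loss of any estimator, averaged over the coin, is at least $\|U-V\|_n^2/4$. Restricting to the event that both $\|U\|_n$ and $\|V\|_n$ are at most $2\sigma$ gives, uniformly over estimators,

$$E\|\check\mu-\mu\|_n^21\{\|\mu\|_n\le2\sigma\}\ge\sigma^2/2-o(1). \tag{9}$$

There is an $x_0$ with $E(U_1-V_1)\max(y_1,x_0)\ne0$. Otherwise, differentiating twice in $x_0$ in the sense of distributions would give $E(U_1-V_1\mid y_1)=0$. The characteristic functions would then satisfy $\varphi_1'\varphi_2=\varphi_1\varphi_2'$, which forces $\varphi_1=\varphi_2$.

The weights $((1-w)/2,(1-w)/2,w)$ give fitted values $y_t/2+wg(y_t)$, where $g(x)=\max(x,x_0)-x/2$. Given the coin, their average risk is

$$\sigma^2/2+wE(\varepsilon_1-\mu_1)g(y_1)+w^2Eg(y_1)^2 .$$

Since $E(U_1-V_1)y_1=0$, the linear coefficient is nonzero. It changes sign with the coin. For one outcome, a small $w$ gives average risk at most $\sigma^2/2-4c$, where $c>0$ does not depend on $n$. For the other, $w=0$ gives $\sigma^2/2$.

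The mean of $\inf_WR_n(W)$ is therefore at most $\sigma^2/2-2c$. Comparing with (9) proves the claim. ∎

### A.7. Proof of Proposition 3

If $|z|=1$ and $1+z+z^3=0$, then $z$ and $z^3$ are the two primitive cube roots of unity. This is impossible, because it forces $z^3=1$. So $\varphi$ has no real zero.

Draw $N=n^{2n}$ independent uniform points $x_1,\dots,x_N$ from the box $\{1,\dots,3n^2\}^n$. Let $\mu=x_J$, with $J$ uniform on $\{1,\dots,N\}$. Call an index $j$ *compatible* if $y-x_j$ is a possible error vector. Given the points and $y$, the index $J$ is uniform on the compatible indices.

Let $\hat\mu_1$ and $\hat\mu_2$ be the points with the smallest and largest compatible index, or zero if there is none. When exactly two indices are compatible, $\inf_WL_n(W)=0$. Every weight rule then has posterior expected loss at least $\|\hat\mu_1-\hat\mu_2\|_n^2/4$.

With probability tending to one, all coordinates of $x_J$ lie in $[4,3n^2-3]$. In that case all $3^n$ vectors compatible with $y$ lie in the box. Each other index is then compatible with probability $1/N$, independently. If it is compatible, its implied error vector is an independent copy of $\varepsilon$.

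Thus exactly two indices are compatible with probability tending to $e^{-1}$. Given this event and the interior position of $x_J$, $E\|\hat\mu_1-\hat\mu_2\|_n^2=2\sigma^2$. The excess loss is nonnegative in all other cases. Hence some realization of the points has Bayes excess loss at least $\sigma^2/(2e)-o(1)$. ∎
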